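# The High-Precision Cost of QR Factorization in the Standard Rounding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision algorithms do most of their work with a large unit roundoff $u_\ell$ and reserve high precision for selected operations. For an $m\times n$ least-squares problem, $O(mn)$ high-precision operations remove the error of order $u_\ell$. The Householder QR algorithm of Benner, Köhler, Liu, and Oktay has the same budget, but its error remains of order $u_\ell$. We determine how many high-precision multiplications any algorithm needs in order to do better. We work in the standard rounding model, with fixed $m\ge n\ge4$, with $u_\ell\to0$, and with an operation count bounded independently of $u_\ell$. Divisions and square roots count as multiplications, and multiplications by constants are free. An error $o(u_\ell)$ then costs, up to absolute constant factors, the border rank of an $n\times m$ by $m\times n$ matrix product. This holds for $R$, for the orthogonality of an explicit $Q$, for one generic vector $Q^Tb$, and even for the single number $r_{11}\cdots r_{nn}$, hence for the determinant. The lower bound allows branching and constants that depend on $u_\ell$, and it holds for random inputs and rounding errors. Up to a term $2mn$, it applies separately to the high-precision additions. In contrast, making the Householder reflectors orthogonal to within $o(u_\ell)$ costs exactly $mn-n(n+1)/2$ high-precision multiplications.

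**Novelty statement.** Matching upper and lower bounds are proved for the high-precision work in a QR factorization, over all algorithms of bounded length in the standard model. They follow from a general inequality linking rounding errors to the second and third derivatives of the problem.

## 1 Introduction

The QR factorization $A=QR$ of $A\in\mathbb R^{m\times n}$ underlies least-squares solvers, orthogonalization, and many spectral algorithms. Its usual cost of order $mn^2$ makes it a natural candidate for low-precision hardware. The designer of such an algorithm must decide which operations to keep in high precision.

Higham gives the classical error analysis of Householder QR [17], and Connolly and Higham give a probabilistic one [8]. Yang, Fox, and Sanders factorize the panels of a blocked algorithm in high precision [22]. Benner, Köhler, Liu, and Oktay keep only two norms per reflector in high precision [2]. Their algorithm, mpWYQR, needs $4mn-2n^2$ high-precision flops. They observe that its accuracy is limited by the precision in which the reflectors are formed.

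For some problems, a budget of this size removes the limitation. Björck's refinement of least-squares solutions uses two high-precision matrix–vector products per step [4]; see also Carson, Higham, and Pranesh [7]. Other refinement methods are more expensive. Those for the Jacobi SVD [15], the Sylvester equation [12], and the matrix square root [14] use matrix–matrix operations in high precision. The question is whether a better algorithm could avoid these operations.

Existing lower bounds do not decide this. Baur and Strassen showed that the determinant is as hard as matrix multiplication [1], and Bürgisser, Karpinski, and Lickteig obtained related results for orthogonal bases [6]. These bounds count all operations, so they do not say how many must be accurate. Miller [20] and Demmel et al. [11] proved impossibility results in the standard model for other notions of accuracy. The closest work is that of M. Liu [19], who allocates precision to the products of a circuit with a polynomial target and without divisions or tests. In particular, he shows that a bilinear formula needs at least as many full-precision products as the border rank of its target.

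In this work, we answer the question within the standard model, for algorithms whose length stays bounded as $u_\ell\to0$. Let $M(m,n)$ be the border rank of an $n\times m$ by $m\times n$ matrix product, where $m\ge n\ge4$. Computing $R$ with error $o(u_\ell)$ takes between $M(m,n)/784$ and $3M(m,n)$ high-precision multiplications, not counting those by constants. A method with the budget of mpWYQR can therefore reach this accuracy only if $M(m,n)=O(mn)$. For square matrices, this would force the exponent $\omega$ of matrix multiplication to equal $2$.

The same bounds hold for much smaller outputs. A generic vector $Q^Tb$ costs as much as a matrix product, although $R^{-1}Q^Tb$ costs only $O(mn)$. The product of the column norms $r_{jj}$ met during the factorization also costs a matrix product, although any one of them costs $O(mn)$.

Section 2 fixes the model and the accuracy measures. Section 3 gives the algorithms that attain our bounds, and Section 4 proves the lower bounds. Section 5 concludes.

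## 2 Preliminaries

Norms are Euclidean or Frobenius norms. In error estimates, the constants in $O(\cdot)$ may depend on the problem, its dimensions, and the input domain.

### 2.1 Floating-point model and high-precision cost

An *algorithm* is a finite tree. Each internal node either applies one of $+,-,\times,/,\sqrt{\ }$ or branches on the sign of a value. Values are inputs, real constants, or earlier results, and each leaf names the output values. The *depth* $s$ is the largest number of internal nodes on a path. The tree and its constants may depend on $u_\ell\in(0,\frac12]$.

Each operation has low or high precision. A low-precision operation obeys the standard model [17, Sect. 2.2]: its result is multiplied by $1+\delta$, where $\delta$ can be any number with $|\delta|\le u_\ell$. A conversion to low precision is a low-precision multiplication by $1$. High-precision operations are taken to be exact, which only strengthens a worst-case lower bound. A run that meets an undefined operation has infinite error.

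For a given run we use two counts.

- $k_\times$ is the number of high-precision multiplications, divisions, and square roots, excluding multiplications by constants.
- $k_+$ is the number of high-precision additions and subtractions.

Inputs lie in a closed cube $\Omega$ with nonempty interior, which may be arbitrarily small. The *cost* of a task is the least $k$ for which there are algorithms, one for each small $u_\ell$, with bounded depth, with $k_\times\le k$ on every run, and with worst-case error $o(u_\ell)$ on $\Omega$.

In a *random run*, the input is uniform on $\Omega$, each $\delta$ is uniform on $[-u_\ell,u_\ell]$, and all these variables are independent.

### 2.2 Border rank

The border rank of a real tensor is the least $k$ such that it is a limit of sums of $k$ rank-one tensors. Thus $M(m,n)$ is the border rank of $(X,Y)\mapsto X^TY$ for $X,Y\in\mathbb R^{m\times n}$, or equivalently of $\operatorname{tr}(X^TYZ)$. An $m\times n$ by $n\times n$ product has the same border rank. Moreover, $mn\le M(m,n)\le mn^2$ and $M(n,n)=n^{\omega+o(1)}$; see [3] and [5, Chap. 15].

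Call a quadratic map a *product* if it has the form $h\mapsto \ell_1(h)\ell_2(h)\,c$, with real linear forms $\ell_i$ and a vector $c$. Call a cubic form a product if it equals $\ell_1\ell_2\ell_3$. In both cases, let $\operatorname{pr}(T)$ be the least $k$ such that $T$ is a limit of sums of $k$ products. Linear maps applied to the argument or the value of $T$ do not increase $\operatorname{pr}(T)$.

**Lemma 2.1.**

1. *If the bilinear part of a quadratic map $T(X,Y)$ has border rank $\rho$, then $\operatorname{pr}(T)\ge\rho/2$.*
2. *If the trilinear part of a cubic form $T(X,Y,Z)$ has border rank $\rho$, then $\operatorname{pr}(T)\ge\rho/4$.*
3. *If a quadratic form $T$ is positive definite on a subspace of dimension $\nu$, then $\operatorname{pr}(T)\ge\nu$.*

*Proof.* We have
$$4\ell_1\ell_2=(\ell_1+\ell_2)^2-(\ell_1-\ell_2)^2,\qquad 24\ell_1\ell_2\ell_3=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(\ell_1+\epsilon\ell_2+\epsilon'\ell_3)^3 .$$
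The multilinear part of each square or cube has rank at most one. Taking limits proves the first two claims. A sum of fewer than $\nu$ products vanishes at a nonzero vector of every $\nu$-dimensional subspace. Since positive definiteness is an open condition, the third claim follows. ∎

### 2.3 QR factorization and accuracy measures

For the QR tasks, $\Omega\subset\mathbb R^{m\times n}$ consists of matrices of full column rank. Let $A=QR$ be the thin factorization with $r_{jj}>0$, and put
$$d(A)=r_{11}\cdots r_{nn}=\det(A^TA)^{1/2}.$$
Write the Householder reflectors, with the standard sign choice, as $H_j=I-2v_jv_j^T/\sigma_j$. Here $\sigma_j=v_j^Tv_j$, and $v_j$ begins with $j-1$ zeros followed by a one. The matrix $V=[v_1,\dots,v_n]$ has
$$\nu=mn-n(n+1)/2$$
free entries. Hats denote computed quantities. We consider five tasks.

| Task | Output | Error |
|---|---|---|
| (R) | upper triangular $\widehat R$ | $\lVert\widehat R-R\rVert$ |
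| (Q) | explicit $\widehat Q$ | $\lVert\widehat Q^T\widehat Q-I\rVert+u_\ell\lVert\widehat Q-Q\rVert$ |
| (B) | vector $\widehat c$ | $\lVert\widehat c-Q^Tb\rVert$ |
| (D) | scalar $\widehat d$ | $\lvert\widehat d-d(A)\rvert$ |
| (H) | reflector data $(\widehat V,\widehat\sigma)$ | $\lVert(\widehat v_j^T\widehat v_j-\widehat\sigma_j)_j\rVert+u_\ell\lVert(\widehat V,\widehat\sigma)-(V,\sigma)\rVert$ |

In (B), the vector $b$ is fixed, and we assume that $Q^Tb$ has no zero entry on $\Omega$. In (H), we assume that the leading entry of every active column is nonzero on $\Omega$, so that the signs are constant. For $b\neq0$, both conditions hold on small cubes around almost every matrix.

In (Q) and (H), an error $o(u_\ell)$ asks only that the output converge to the exact one while being orthogonal to within $o(u_\ell)$. In (R), a small backward error implies a forward error of the same order when $\widehat R$ has a positive diagonal, because $\Omega$ is compact. Our lower bound therefore also applies to the backward error.

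Finally, $\operatorname{up}(S)$ denotes the strictly upper triangular part of $S$ plus half its diagonal.

## 3 Mixed-Precision Variants and Their Cost

The algorithms in this section are elementary or are instances of Newton's method. They show that the lower bounds of Section 4 are attained. We use the fact that a fixed sequence of low-precision operations has error $O(u_\ell)$ if its exact divisors are nonzero and its exact radicands are positive on $\Omega$.

### 3.1 Variants with $O(mn)$ high-precision operations

For (H), compute $\widehat V=V+O(u_\ell)$ entirely in low precision. Then evaluate $\widehat\sigma_j=1+\sum_{i>j}\widehat v_{ij}^2$ in high precision. The stored reflectors are orthogonal, the error is $O(u_\ell^2)$, and $k_\times=\nu$.

One diagonal entry of $R$ is also cheap. Let $\widehat z$ be a low-precision minimizer of $\|a_j-[a_1,\dots,a_{j-1}]z\|$. By Pythagoras' theorem, the residual norm at $\widehat z$ is $r_{jj}+O(u_\ell^2)$. Evaluating it in high precision takes $k_\times=mj+1$.

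### 3.2 Refinement of the factors

**Algorithm 3.1** (QR refinement of fixed order $t\ge2$)

1. Compute $\widehat Q$ and $\widehat R$ by Gram–Schmidt in low precision.
2. Repeat the following steps $t-1$ times.
   - In high precision, form $E=A-\widehat Q\widehat R$ and $D=I-\widehat Q^T\widehat Q$.
   - In low precision, form $X=E\widehat R^{-1}$ and $S=\operatorname{up}(\widehat Q^TX+X^T\widehat Q-D)$.
   - In low precision, form $\Delta Q=X-\widehat QS$ and $\Delta R=S\widehat R$.
   - In high precision, add $\Delta Q$ to $\widehat Q$ and $\Delta R$ to $\widehat R$.

**Lemma 3.1.** *Each of the tasks (R), (Q), (B), and (D) can be solved at bounded depth with error $O(u_\ell^t)$ and $k_\times\le2(t-1)M(m,n)+mn$.*

*Proof.* Evaluate each high-precision matrix product by a bilinear formula with $M(m,n)$ terms and approximation error at most $u_\ell^t$. In exact arithmetic the corrections satisfy
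$$\Delta Q\widehat R+\widehat Q\Delta R=E,\qquad \widehat Q^T\Delta Q+\Delta Q^T\widehat Q=D+DS+S^TD .$$
The new residuals would thus be $-\Delta Q\Delta R$ and $-DS-S^TD-\Delta Q^T\Delta Q$.

Let $\varepsilon=\|E\|+\|D\|$. The corrections are linear in $(E,D)$, and they are computed with error $O(u_\ell\varepsilon+u_\ell^t)$. One step therefore replaces $\varepsilon$ by $O(\varepsilon^2+u_\ell\varepsilon+u_\ell^t)$. Initially $\varepsilon=O(u_\ell)$, so finally $\varepsilon=O(u_\ell^t)$.

It follows that $\widehat R^T\widehat R=A^TA+O(u_\ell^t)$. Since the diagonal of $\widehat R$ stays positive, we obtain $\widehat R=R+O(u_\ell^t)$, and then $\widehat Q=Q+O(u_\ell^t)$. Forming $\widehat Q^Tb$ or $\widehat r_{11}\cdots\widehat r_{nn}$ takes at most $mn$ more multiplications. ∎

Table 3.1 combines these algorithms with the lower bounds proved next.

| Quantity required with error $o(u_\ell)$ | Cost |
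|---|---|
| Orthogonality of the reflectors | exactly $mn-n(n+1)/2$ |
| One entry $r_{jj}$, or a least-squares solution [4] | $O(mn)$ |
| $R$, or orthogonality of an explicit $Q$ | $\Theta(M(m,n))$ |
| $Q^Tb$, or $r_{11}\cdots r_{nn}$ | $\Theta(M(m,n))$ |

*Table 3.1: High-precision multiplications in the setting of Section 2, for $m\ge n\ge4$.*

## 4 Error Analysis

The proof has three steps. We first write the second and third derivatives of the computed output as sums with one product per operation, each weighted by the sensitivity to the rounding of that operation. Next we show that a small error forces the low-precision terms to be small. Finally, we find a matrix product in the derivatives of the QR factorization.

Consider a program without tests. Let $F(x,\delta)\in\mathbb R^{N'}$ be its output for the input $x\in\mathbb R^N$. Formally attach a factor $1+\delta_g$ to every operation $g$, with $\delta_g=0$ in high precision, and define the *sensitivity*
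$$\mu_g=(1+\delta_g)\frac{\partial F}{\partial\delta_g}.$$
Such quantities are familiar from Linnainmaa's error analysis [18]. Primes denote derivatives in $x$ along a direction $h$, with $\delta$ fixed. For a nonzero value $a$, we write $\dot a=a'/a$, which is a linear form in $h$.

The following lemma is related to Strassen's extraction of the quadratic part of a circuit [21]. Its third-order formula uses the stationarity argument known in perturbation theory as Wigner's $2n+1$ rule.

**Lemma 4.1.** *Suppose that all inputs, operands, and results are nonzero at $(x,\delta)$. Let $\mathcal G$ be either the set of all multiplications, divisions, and square roots, or the set of all additions and subtractions. Then*
$$F''=\sum_{g\in\mathcal G}\gamma_g\,p_gq_g\,\mu_g+B_2, \tag{4.1}$$
*and, if $F$ is scalar,*
$$F'''=\sum_{g\in\mathcal G}\gamma_g\,p_gq_g\bigl(3\mu_g'+\theta_g\mu_g(p_g+q_g)\bigr)+B_3 . \tag{4.2}$$
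*Here $|\gamma_g|\le2$ and $|\theta_g|\le3$. Each of $p_g,q_g$ has the form $\dot a$ or $\dot a-\dot v$ for values $a,v$ of the program.*

*For the first choice of $\mathcal G$, we have $B_2=B_3=0$, and multiplications by constants contribute nothing. For the second choice, $B_2$ and $B_3$ are sums of at most $N+N'$ products.*

*Proof.* The forms $p_g,q_g$ will not depend on the output component, so we treat one component at a time. Describe the program by equations $\Phi_g(x,z,\delta)=0$ whose Jacobian in the unknowns $z$ is triangular and nonsingular. Let $o(x,z)$ be the output, and put
$$\mathcal L=o+\sum_g\lambda_g\Phi_g .$$
There are unique multipliers for which $\mathcal L$ is stationary in $w=(z,\lambda)$. At this stationary point, $F=\mathcal L$ and $\partial F/\partial\delta_g=\partial\mathcal L/\partial\delta_g$.

Consider the curve $\xi(t)=(x+th,w(x+th))$. Its second derivative has no $x$-component. The identity $\partial\mathcal L/\partial w=0$ and its derivative along the curve give $D\mathcal L[\xi'']=0$ and $D^2\mathcal L[\xi',\xi'']=0$. Hence
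$$F''=D^2\mathcal L[\xi',\xi'],\qquad F'''=D^3\mathcal L[\xi',\xi',\xi'] .$$
Abbreviate $D^j\Phi_g[\xi',\dots,\xi']$ by $\Phi_{g,j}$. Since $\Phi_{g,1}=0$, the equation $\Phi_g=0$ contributes
$$\lambda_g\Phi_{g,2}\ \text{ to }F'',\qquad \lambda_g\Phi_{g,3}+3\lambda_g'\Phi_{g,2}\ \text{ to }F'''. \tag{4.3}$$

For the first choice of $\mathcal G$, take the results of the operations as unknowns. The output and the equations for sums are affine, so they contribute nothing. Every other operation has an equation
$$\Phi_g=ab-(1+\delta_g)^\tau c=0 .$$
If its result is $v$ and its operands are $y_1,y_2$, then $(a,b,c,\tau)$ equals $(y_1,y_2,v,-1)$ for a multiplication, $(v,y_2,y_1,1)$ for a division, and $(v,v,y_1,2)$ for a square root. In each case
$$\mu_g=-\tau\lambda_gab,\qquad \Phi_{g,2}=2a'b',\qquad \Phi_{g,3}=0 .$$
Substitution in (4.3) gives both formulas, with $p_g=\dot a$, $q_g=\dot b$, $\gamma_g=-2/\tau$, and $\theta_g=-3$. A constant factor has $\dot a=0$.

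For the second choice, take as unknowns the logarithms of the absolute values of all inputs and results. Their signs are locally constant. Multiplications, divisions, and square roots now have affine equations. An operation $v=(1+\delta_g)(a\pm b)$ has the equation
$$\Phi_g=\alpha+\beta-1=0,\qquad \alpha=(1+\delta_g)a/v,\quad \beta=\pm(1+\delta_g)b/v,$$
and therefore $\mu_g=\lambda_g$. Up to sign, $\alpha$ and $\beta$ are exponentials of affine functions of $z$. With $p_g=\dot a-\dot v$ and $q_g=\dot b-\dot v$, we get $\Phi_{g,j}=\alpha p_g^j+\beta q_g^j$. The relations $\alpha+\beta=1$ and $\alpha p_g+\beta q_g=0$ imply
$$\Phi_{g,2}=-p_gq_g,\qquad \Phi_{g,3}=-p_gq_g(p_g+q_g).$$
Thus $\gamma_g=-1$ and $\theta_g=1$.

The remaining terms form $B_2$ and $B_3$. An input equation $\log|x_i|-z_i=0$ contributes $-\lambda_i\dot x_i^2$ and $\dot x_i^2(2\lambda_i\dot x_i-3\lambda_i')$. A nonconstant output $F_j=\pm e^{z}$ contributes $F_j\dot F_j^2$ and $F_j\dot F_j^3$. This is one product for each input and each output. ∎

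A small error need not have small derivatives, and we place no bound on the constants of a program. We overcome this by using the algebraic degree of the error.

Say that a real analytic function on an open set has *size* at most $L$ if it is a component of an analytic solution $w(\xi)\in\mathbb R^L$ of $L$ polynomial equations in $(\xi,w)$. We require that the equations have degree at most two and that their Jacobian in $w$ be nonsingular along the solution.

Where Lemma 4.1 applies, the results of a program of length $s$ jointly solve such a system with $\xi=(x,\delta)$ and $L\le2s$. A partial derivative of a function of size $L$ has size at most $2L$, as one sees by adjoining the differentiated equations. Fixing some variables does not increase the size. The exact outputs of all five tasks have finite size on a neighborhood of $\Omega$, since Gram–Schmidt or Householder QR computes them.

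**Lemma 4.2.** *Let $\varphi$ be a function of one real variable with size at most $L$, and let $K>0$. The set on which $|\varphi'|>K|\varphi|$ is covered by at most $4^L$ intervals of total length at most $500\cdot8^L/K$.*

*Proof.* Put $D=2^L$. By Bézout's inequality [16], the degrees of the irreducible components of the complex solution set sum to at most $D$. Near each point $(t,w(t))$, this set is the graph of a holomorphic function of $t$. Project the components containing such points to the $(t,\varphi)$-plane. We obtain irreducible polynomials $P_i(t,z)$, each involving $z$, whose degrees $d_i$ sum to at most $D$. Locally, $P_i(t,\varphi(t))=0$ for some $i$.

If $P_i$ does not involve $t$, then $\varphi$ is locally constant, and we may discard $P_i$. For the other $i$, collect in a set $\mathcal Z\subset\mathbb C$ the zeros of the nonzero polynomials $P_i(t,0)$ and $\operatorname{Res}_z(P_i,\partial_zP_i)$. Their degrees are at most $d_i$ and $d_i(d_i-1)$, so $|\mathcal Z|\le D^2$.

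Fix $t_0\notin\mathcal Z$ in the domain of $\varphi$, and let $\varrho<\operatorname{dist}(t_0,\mathcal Z)$. On a neighborhood of the closed disc $|t-t_0|\le\varrho$, the roots of $P_i(t,\cdot)$ are finite, simple, and nonzero. The germ of $\varphi$ at $t_0$ therefore extends holomorphically to this neighborhood and has no zeros there. It takes each value $c$ at most $D$ times, because $P_i(\cdot,c)$ is a nonzero polynomial.

Bloch's theorem [9, Sect. XII.1] states that the image of this disc under a holomorphic function $\psi$ contains a disc of radius $\varrho|\psi'(t_0)|/72$. Apply it to $\psi=\log\varphi$. A disc of radius greater than $\pi D$ contains $D+1$ points that differ by multiples of $2\pi i$, and $\varphi$ would then take one value $D+1$ times. Hence
$$\varrho\,|\varphi'(t_0)/\varphi(t_0)|\le72\pi D .$$
Every point with $|\varphi'|>K|\varphi|$ thus lies within $72\pi D/K$ of $\mathcal Z$. Since $144\pi<500$, the claim follows. ∎

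We can now prove a lower bound for general problems. Let $f$ map a neighborhood of a cube $\Omega\subset\mathbb R^N$ to $\mathbb R^{N'}$, with components of finite size. Let $\widehat y$ be the computed output. We consider two settings, each with an error $e$ and a homogeneous polynomial $T_x$.

**(a)** A polynomial residual map $G$ satisfies $G(x,f(x))=0$, and
$$e=\|G(x,\widehat y)\|+u_\ell\|\widehat y-f(x)\|,\qquad T_x(h)=D^2G(x,f(x))[(h,f'),(h,f')] .$$

**(b)** The function $f$ is scalar, and
$$e=|\widehat y-f(x)|,\qquad T_x(h)=D^3f(x)[h,h,h].$$

**Theorem 4.3.** *In either setting, let $r\ge1$ be an integer with $\operatorname{pr}(T_x)\ge r$ for all $x\in\Omega$. There is a constant $c>0$, depending only on $f$, $G$, $r$, and $\Omega$, with the following property. For every $u_\ell\le\frac12$, every algorithm of depth $s$, and every $\eta\in(0,1)$, a random run satisfies with probability at least $1-\eta$*
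$$\bigl(k_\times\ge r\ \text{ and }\ k_+\ge r-N-N'\bigr)\qquad\text{or}\qquad e\ge c\,\eta^4\,2^{-109s}\,u_\ell .$$

*Proof.* All constants in this proof are independent of the algorithm, $u_\ell$, and $\eta$. Let $\Sigma$ be the closure of the set of sums of $r-1$ products. By compactness,
$$d_0=\min_{x\in\Omega}\operatorname{dist}(T_x,\Sigma)>0 .$$

*Removing tests and zeros.* Consider a run with finite error and no zero input. The second condition holds almost surely. Keep the operations on its path, and delete those whose result is zero. Replace a sum with one zero operand by a multiplication by $\pm1$ with the same $\delta$. Treat zero outputs as constants.

At the given $(x,\delta)$, this *reduced program* has the same output as the run and satisfies the hypothesis of Lemma 4.1. Its counts $k_\times$ and $k_+$ are no larger. There are at most $3^s$ paths and $2^s$ zero patterns per path, hence at most $6^s$ reduced programs. We regard the output $F$ of each as an analytic function on the open set where its operations are defined and the hypothesis of Lemma 4.1 holds. We do not need nearby runs to follow the same path.

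*Bounding derivatives.* For each reduced program, put $\Delta=F-f$ and, in setting (a), $\Psi=G(x,F)$. List the inputs, the results of the operations, the components of $\Delta$ and $\Psi$, and the partial derivatives of these components up to order two. Derivatives are taken in $x$ and in the low-precision $\delta_g$. The list has $O((s+1)^2)$ members, each of size at most $8s+O(1)$.

For every listed function $\varphi$, we require on its domain that
$$\Bigl|\frac{\partial\varphi}{\partial x_i}\Bigr|\le K|\varphi|,\qquad \Bigl|\frac{\partial\varphi}{\partial\delta_g}\Bigr|\le\frac K{u_\ell}|\varphi| \tag{4.4}$$
for all $i$ and all low-precision $g$. Apply Lemma 4.2 on coordinate lines and use Fubini's theorem. Each inequality fails with probability $O(2^{24s}/K)$. In the second inequality, the factor $u_\ell$ cancels against the length of the range of $\delta_g$. The total failure probability is
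$$O\bigl(6^s(s+1)^32^{24s}/K\bigr)=O(2^{27s}/K).$$
It is at most $\eta$ for $K=C2^{27s}/\eta$ with a suitable $C\ge1$.

Fix a run outside this exceptional event, together with its reduced program. Then $\|p_g\|$ and $\|q_g\|$ are $O(K)$. Let $\varphi$ be a component of $\Delta$ or $\Psi$. Iterating (4.4) bounds each derivative of $\varphi$ of order $i$ in $x$ and order $j$ in $\delta$ by
$$K^{i+j}u_\ell^{-j}|\varphi|,\qquad i+j\le3. \tag{4.5}$$

Suppose that $k_\times<r$ or $k_++N+N'<r$, and make the corresponding choice of $\mathcal G$ in Lemma 4.1. The high-precision terms, together with $B_2$ or $B_3$, then form a sum of at most $r-1$ products.

*Setting (b).* Since $f$ does not depend on $\delta$, we have $\mu_g=(1+\delta_g)\,\partial\Delta/\partial\delta_g$. For low-precision $g$, (4.5) gives $|\mu_g|=O(Ke/u_\ell)$ and $\|\mu_g'\|=O(K^2e/u_\ell)$. Each low-precision term in (4.2) is therefore $O(K^4e/u_\ell)$. Moreover, $T_x=F'''-\Delta'''$ and $\|\Delta'''\|=O(K^3e)$. Consequently,
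$$d_0\le\operatorname{dist}(T_x,\Sigma)=O\bigl((s+1)K^4e/u_\ell\bigr). \tag{4.6}$$

*Setting (a).* If $K\|\Delta\|>1$, then $e>u_\ell/K$, which suffices. Otherwise $F$ and its Jacobian in $x$ are bounded, and they differ from those of $f$ by $O(K\|\Delta\|)$. The chain rule gives
$$D^2G(x,F)[(h,F'),(h,F')]=\Psi''-G_y(x,F)F'',$$
where $G_y$ is the Jacobian in the second argument. The left side differs from $T_x$ by $O(Ke/u_\ell)$, and $\|\Psi''\|=O(K^2e)$.

Insert (4.1) on the right. For low-precision $g$,
$$G_y\mu_g=(1+\delta_g)\frac{\partial\Psi}{\partial\delta_g}=O(Ke/u_\ell).$$
Each low-precision term is thus $O(K^3e/u_\ell)$, and the other terms sum to an element of $\Sigma$. Hence (4.6) holds again.

Since $(s+1)K^4=O(2^{109s}\eta^{-4})$, the theorem follows from (4.6). ∎

It remains to bound $\operatorname{pr}(T_A)$ for the QR tasks. We use setting (a) with $G=A^TA-R^TR$ for (R), and with $G=Q^TQ-I$ for (Q). We use setting (b) with $f=d$ for (D).

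For (B), put $n_0=\lfloor n/4\rfloor$ and $m_0=m-3n_0$, and define
$$\mathcal K=\{1,\dots,n_0\},\qquad \mathcal J=\{n_0+1,n_0+3,\dots,3n_0-1\},$$
$$\mathcal I=\{n_0+2,n_0+4,\dots,3n_0\},\qquad \mathcal P=\{3n_0+1,\dots,m\}.$$
We use setting (b) with $f(A)=\sum_{i\in\mathcal I}(Q^Tb)_i$.

**Lemma 4.4.** *Let $m\ge n\ge4$. For each of these four choices and every $A\in\Omega$,*
$$\operatorname{pr}(T_A)\ge M(m_0,n_0)/4\ge M(m,n)/784 .$$

*Proof.* We have $n\le7n_0$ and $m\le4m_0$. Block multiplication gives $M(m,n)\le196\,M(m_0,n_0)$, which is the second inequality.

Extend $Q$ to an orthogonal matrix $U$. Then $A=UI_{m,n}R$, where $I_{m,n}$ consists of the first $n$ columns of the identity. For $X,Y\in\mathbb R^{m_0\times n_0}$, define $S=S(X,Y)\in\mathbb R^{m\times n}$ by
$$S_{\mathcal P\mathcal I}=X,\qquad S_{\mathcal P\mathcal K}=Y,\qquad S_{il}=-S_{li}\quad(i\in\mathcal I\cup\mathcal K,\ l\in\mathcal P,\ l\le n),$$
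with all other entries zero. The top $n\times n$ block of $S$ is skew-symmetric.

*Tasks (R) and (Q).* In the direction $h=USR$, skew-symmetry gives $(A^TA)'=0$. Hence $R'=0$ and $Q'=US$. It follows that $T_A(h)$ equals $2R^TS^TSR$ for (R) and $2S^TS$ for (Q). The $(\mathcal I,\mathcal K)$ block of $S^TS$ is $X^TY$, so Lemma 2.1(1) applies.

*A third direction.* Let $\widetilde Z\in\mathbb R^{n\times n}$ have a single nonzero block $Z\in\mathbb R^{n_0\times n_0}$. Place it at $(\mathcal K,\mathcal I)$ for (D) and at $(\mathcal K,\mathcal J)$ for (B). Then $\widetilde Z$ is strictly upper triangular and $\widetilde Z^2=0$. For $h=U(S+I_{m,n}\widetilde Z)R$, we obtain
$$A+h=UB(I+\widetilde Z)R,\qquad B=I_{m,n}+S-W,\qquad W=S\widetilde Z .$$
The only nonzero block of $W$ is $YZ$, in the rows $\mathcal P$ and the columns $\mathcal I$ or $\mathcal J$, respectively. Since $I+\widetilde Z$ is unit upper triangular,
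$$d(A+h)=d(A)d(B),\qquad Q(A+h)=UQ(B).$$
The matrix $Z$ enters $B$ only through $YZ$. To find the part of an analytic function of $B$ that is trilinear in $(X,Y,Z)$, we may therefore replace $S$ by $S(X,0)$ and take the part that is bilinear in $(X,W)$.

*Task (D).* Let $W_1$ be the top $n\times n$ block of $W$. Then
$$B^TB=I-W_1-W_1^T+(S-W)^T(S-W).$$
This has no term that is linear in $S$ alone. The bilinear part of $d(B)=\det(B^TB)^{1/2}$ is thus
$$-\operatorname{tr}(S^TW)=-\operatorname{tr}(X^TYZ),$$
and Lemma 2.1(2) applies.

*Task (B).* The first $3n_0$ columns of $B$ form the matrix $\begin{bmatrix}I\\ E\end{bmatrix}$. The column blocks of $E$ indexed by $\mathcal K,\mathcal J,\mathcal I$ are $0,-YZ,X$. The triangular factor of this matrix is $I+\operatorname{up}(E^TE)+O(\|E\|^4)$. Hence the first $3n_0$ columns of $Q(B)$ are
$$\begin{bmatrix}I-\operatorname{up}(E^TE)\\ E\end{bmatrix}+O(\|E\|^3).$$
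Put $\widetilde b=Q^Tb$. The trilinear part of $f(A+h)$ is
$$\sum_{i\in\mathcal I}\ \sum_{j\in\mathcal J,\ j<i}(X^TYZ)_{ij}\,\widetilde b_j=\operatorname{tr}(X^TYZC),$$
where $C_{ji}=\widetilde b_j$ for $j<i$ and $C_{ji}=0$ otherwise. The sets $\mathcal J$ and $\mathcal I$ interlace, so $C$ is triangular with the nonzero diagonal entries $\widetilde b_j$. After the substitution $Z\mapsto ZC^{-1}$, Lemma 2.1(2) applies. ∎

We obtain our main result.

**Theorem 4.5.** *Let $m\ge n\ge4$, and consider any of the tasks (R), (Q), (B), and (D) under the assumptions of Section 2. There is a constant $c>0$, depending only on the task and $\Omega$, with the following property. For every $u_\ell\le\frac12$, every algorithm of depth $s$, and every $\eta\in(0,1)$, a random run satisfies with probability at least $1-\eta$ either*
$$k_\times\ge\frac{M(m,n)}{784}\quad\text{and}\quad k_+\ge\frac{M(m,n)}{784}-2mn, \tag{4.7}$$
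*or*
$$\text{error}\ \ge\ c\,\eta^4\,2^{-109s}\,u_\ell . \tag{4.8}$$
*In particular, the cost of each task lies between $M(m,n)/784$ and $3M(m,n)$. For $m=n$, it is $n^{\omega+o(1)}$.*

*Proof.* Apply Theorem 4.3 with $r=\lceil M(m,n)/784\rceil$, using Lemma 4.4. For (Q) and (D), the error of the task equals $e$. For (R), either $\|\widehat R-R\|>1$ or $e=O(\|\widehat R-R\|)$. In these three cases, $N+N'\le2mn$.

For (B), append $n_0-1$ high-precision additions that form $\sum_{i\in\mathcal I}\widehat c_i$. Then $e\le\sqrt{n_0}\,\|\widehat c-Q^Tb\|$. The increase in depth is absorbed into $c$, and the total loss in the bound for $k_+$ is $mn+n_0\le2mn$.

If the depth is bounded and the error is $o(u_\ell)$, then (4.8) with $\eta=\frac12$ fails for every run once $u_\ell$ is small. Some run must therefore satisfy (4.7). The upper bound is Lemma 3.1 with $t=2$. ∎

The same argument gives (4.7) for algorithms of depth $o(\log(1/u_\ell))$ whose error is $O(u_\ell^{1+\epsilon})$ for some $\epsilon>0$. It is enough that they reach this accuracy on a fixed positive fraction of the random runs.

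In two cases the constants can be made sharp. Let $\Gamma(m,n)$ be the value of $\operatorname{pr}$ for the Gram map $X\mapsto X^TX$ on $\mathbb R^{m\times n}$.

**Theorem 4.6.** *Under the assumptions of Section 2, the following statements hold.*

1. *The cost of (H) is exactly $mn-n(n+1)/2$.*
2. *For $m>n$, the cost of (R) lies between $\Gamma(m-n,n)$ and $\Gamma(m,n)+\Gamma(n,n)$. For fixed $n$ and $m\to\infty$, it is $(1+o(1))\Gamma(m,n)$.*

*Proof.* For (H), the upper bound is in Section 3.1. For the lower bound, use setting (a) with $G_j=v_j^Tv_j-\sigma_j$. The components of $T_A$ sum to $2\|V'\|^2$.

Write $A=H_1\cdots H_nI_{m,n}R_H$, where $R_H$ is the triangular factor produced by Householder QR. Perturb the free entries of $V$ slightly, and keep $R_H$ fixed. The $j$th active column of the resulting matrix is $(R_H)_{jj}H_je_j$, where $H_j$ is now the perturbed reflector. The sign choices are unchanged, so Householder QR returns the perturbed vectors. Thus $A\mapsto V$ has a smooth local right inverse, and its derivative has rank $\nu$. Lemma 2.1(3) gives $\operatorname{pr}(T_A)\ge\nu$, and Theorem 4.3 completes the proof of the first statement.

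For (R), take $h=USR$ as in Lemma 4.4, but let $S$ have a zero top block and an arbitrary lower block $X\in\mathbb R^{(m-n)\times n}$. Then $T_A(h)=2R^TX^TXR$, which gives the lower bound.

For the upper bound, start from a low-precision $\widehat R$. Form $D=A^TA-\widehat R^T\widehat R$ in high precision, to within $O(u_\ell^2)$, with $\Gamma(m,n)+\Gamma(n,n)$ multiplications. Compute $\Delta R=\operatorname{up}(\widehat R^{-T}D\widehat R^{-1})\widehat R$ in low precision, and add it to $\widehat R$ in high precision. Since $\Delta R=O(u_\ell)$ and $\widehat R^T\Delta R+\Delta R^T\widehat R=D+O(u_\ell^2)$, the new error is $O(u_\ell^2)$.

Finally, $\Gamma(m,n)\le\Gamma(m-n,n)+\Gamma(n,n)$ by splitting the rows. Also $\Gamma(m,n)\ge mn$ by Lemma 2.1(3), applied to the trace. These two inequalities give the asymptotic statement. ∎

Theorem 4.3 also covers the matrix equations mentioned in the introduction. We measure the forward error.

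**Corollary 4.7.** *On any cube of uniquely solvable $n\times n$ Sylvester equations $AX+XB=C$, the cost of computing $X$ is at least $M(n,n)/2$. For $n\ge3$, on any cube of matrices without eigenvalues in $(-\infty,0]$, the cost of the principal square root is at least $M(\lfloor n/3\rfloor,\lfloor n/3\rfloor)/2$.*

*Proof.* Use setting (a) with $G=AX+XB-C$ or $G=X^2-A$. Both are quadratic with a nonsingular Jacobian in $X$, so the solution has finite size. Whenever the forward error is at most one, it bounds $e$ up to a constant factor.

In the first case, choose $B'=0$ and let $A'$ and $X'$ be arbitrary. They determine $C'$ linearly, and $T=2A'X'$. In the second case, $X'$ is arbitrary and $T=2(X')^2$. Let $X'$ have only a $(1,2)$ block and a $(2,3)$ block, each of order $\lfloor n/3\rfloor$. Then $(X')^2$ contains their product. Lemma 2.1(1) applies in both cases. ∎

The two inequalities in (4.7) concern different hardware features. The first holds even if all sums are exact, so accurate accumulation of rounded products does not evade it. The second holds even if all products are exact, so it covers low-precision fused multiply–add instructions. The block operations in [22] combine exact products with high-precision accumulation, and they count as high-precision operations here. Multiword arithmetic on such units does reach error $o(u_\ell)$ [13]. Likewise, error-free transformations [10] use properties beyond the standard model, and any operation whose exactness they exploit must be counted as high precision.

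Some exponential dependence on $s$ in (4.8) is unavoidable. With $t$ sign tests per entry, an algorithm can locate $A$ within $O(2^{-t})$ of a matrix $A_0$ whose Gram–Schmidt intermediates are stored as constants. It can then propagate the differences from these constants in low precision, using
$$\Delta(ab)=a_0\Delta b+b\,\Delta a,\qquad \Delta(a/b)=\frac{\Delta a-(a_0/b_0)\Delta b}{b},\qquad \Delta\sqrt a=\frac{\Delta a}{\sqrt a+\sqrt{a_0}} .$$
One high-precision addition per output gives error $O(2^{-t}u_\ell)$, with $k_\times=0$ and $s=O(mnt+mn^2)$.

In comparison with [19], we share the principle that low-precision terms disappear in the limit and leave a border-rank decomposition. There, the terms belong to a bilinear formula, and the general circuit model is analyzed through polynomial coefficients. A QR algorithm has divisions, square roots, and tests, so neither description is available. Lemma 4.1 supplies the decomposition, both for multiplications and for additions, and Lemma 4.2 takes the place of the coefficient bounds. The third derivative is essential for (D), because a scalar quadratic form in $mn$ variables is always a sum of at most $mn$ products.

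## 5 Conclusion

We determined the number of high-precision multiplications that a QR algorithm of bounded length needs, in the standard model, to reach error $o(u_\ell)$. Orthogonal reflectors cost exactly one squared norm each, about half the high-precision budget of mpWYQR. The factor $R$, an orthonormal explicit $Q$, a generic vector $Q^Tb$, and the determinant each cost as much as a matrix product, up to constant factors. For very tall matrices, the Gram product is asymptotically the cheapest way to obtain an accurate $R$.

These results concern the order of the error in $u_\ell$, and the constant in (4.8) is not an estimate of the error in a particular format. The gap between $M(m,n)$ and $mn$ depends on the complexity of matrix multiplication, which remains open. What the lower bound establishes is that any refinement of the QR factors with $o(mn^2)$ high-precision multiplications in this model yields a fast matrix multiplication algorithm.
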